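# Compressed Updates Need Randomness: Tight Bounds for High-Dimensional Convex Optimization with Gradients Taken at the Shared Parameter

Claude

*Autonomous unpublished manuscript*

We study convex optimization in which every update of a shared parameter in $\mathbb R^d$ has to be transmitted, and gradients are available only at the transmitted parameters. Consider 1-Lipschitz convex losses with a minimizer in the unit ball, and a method with $T$ iterations and $r$ random bits. We prove that if $r+\ln 2T\le c\varepsilon^6d$, then reaching a small accuracy $\varepsilon$ takes $\Omega(d/\varepsilon^2)$ transmitted bits, or as many transmitted nonzero entries, in the worst case. This is essentially the cost of not compressing at all. The sender may have exact gradients, unlimited memory, and any regularizer or coding strategy. The bound holds for every $\ell_p$ norm and for the total variation norm, and it has a tight analogue for Hölder smooth losses on the Euclidean ball. Additionally, we show that the restriction on $r$ cannot be dropped. In the total variation norm with $d\ge\varepsilon^{-7}$, a method with $O(d\ln^2 d)$ random bits needs only $O(d\ln(d)/\varepsilon)$ updates, each a rescaling plus a vector with one jump.

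Additional Key Words and Phrases: Distributed optimization, communication efficiency, lower bound, randomness, convergence rate.

## 1 INTRODUCTION

Training a support vector machine, a quantile regression or a logistic regression means solving

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

for a convex, and often nonsmooth, loss $f$. A parameter server system repeats three steps.

1. The workers evaluate gradients at a shared parameter $x_{t-1}$.
2. An update is computed from the gradients seen so far.
3. The update is transmitted, and all machines move to $x_t$.

For Lipschitz losses, accuracy $\varepsilon$ takes about $1/\varepsilon^2$ iterations. With dense updates, about $d/\varepsilon^2$ numbers are transmitted.

There are two ways to shorten an update. One is to quantize it at random [3], which adds noise. The other is to compute an update that is compressible from the start. Zhao et al. [27] advocate the second way. They choose the update by

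$$\operatorname*{argmin}_{u\in\mathbb R^d}\ \langle g,u\rangle+\frac1{2\eta}\|Qu\|_1^2, \tag{2}$$

where $g$ is a gradient and $Q$ takes differences of neighboring entries. This communication efficient regularizer makes $u$ piecewise constant. The hope is that a method designed together with its code saves communication without losing convergence speed.

We ask whether any design of this kind can succeed, over all regularizers, codes and uses of past gradients. In the high-dimensional worst case, the answer depends on how much randomness the method has. Our contributions, all for gradients taken at the shared parameter, are as follows.

- **A tight lower bound.** If a method has $T$ iterations and $r$ random bits, and $r+\ln 2T\le c\varepsilon^6d$, then it needs communication $\Omega(d/\varepsilon^2)$ on some 1-Lipschitz loss (Theorem 1). One loss defeats all $2^r$ seeds simultaneously. Even exponentially many cheap iterations do not help. This is our main result.
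- **All degrees of smoothness.** On the Euclidean ball, again in high dimension and with few random bits, the communication is at least a constant times $d$ times the optimal number of uncompressed iterations. This holds in every Hölder class (Theorem 2). For deterministic methods it covers the whole classical range $T\le cd$.
- **A separation.** In the norm $\|Qx\|_1$ of (2), with $d\ge\varepsilon^{-7}$, methods with at most $c\varepsilon^6d$ random bits need $\Omega(d/\varepsilon^2)$ one-jump updates. With $O(d\ln^2d)$ random bits, $O(d\ln(d)/\varepsilon)$ suffice (Corollary 1).

Section 2 discusses earlier work. Section 3 defines the model, and Section 4 gives the randomized method. Section 5 states the convergence rates. Section 6 bounds the code length and the seed length, and Section 7 concludes. The proofs follow the conclusion.

## 2 RELATED WORK

### 2.1 Methods to reduce the code length

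On Lipschitz convex losses, random quantization to $b$ bits gives error about $\sqrt{d/(bT)}$ [16]. Error feedback with $k$-sparse updates gives error $O(\sqrt{d/(kT)})$ [13, 22]. Sokolov and Richtárik [22] note that the resulting total $O(d/\varepsilon^2)$ is no better than that of the uncompressed subgradient method. Theorem 1 shows that this is unavoidable for deterministic methods in high dimension.

Savings are known when machines run their own iterations at private points [2, 14]. Such methods lie outside our model.

### 2.2 Lower bounds on the code length

The closest lower bounds are of three kinds.

- Counting arguments apply to general encoders, but give only $\Omega(d\ln(1/\varepsilon))$ bits [15, 23].
- Information-theoretic arguments give $\Omega(d/\varepsilon^2)$ when each noisy gradient is encoded without access to the earlier unquantized gradients [1, 16]. This excludes error feedback.
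- Other bounds let the adversary choose the compressor, or restrict the method to zero-respecting steps and random sparsification [10, 11, 24, 25].

Theorem 1 allows exact gradients, an encoder with unlimited memory, and an arbitrary decoder. It restricts randomness instead. A different separation between deterministic and randomized methods is known for nonsmooth nonconvex optimization [12].

### 2.3 Sources of the techniques

The lower bound is a resisting oracle argument [19]. It uses Nemirovski's decreasing offsets [17] and local smoothing as in [9]. Keeping only some supporting planes of a cone is related to the wall function of [5]. The new step is to offer a whole cap of slopes, which blocks every cheaply described query (Lemma 2), and then to retain only the slopes that some seed actually meets.

The randomized method queries at the running average [7, 20] and uses exponential weights [6]. Its memoryless step lengths follow [26], and its choice between two candidates resembles online thinning [8]. The counting identity in Lemma 4 is modeled on the invariance of the zig-zag process with stochastic gradients [4].

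## 3 DISTRIBUTED OPTIMIZATION WITH COMPRESSED UPDATES

### 3.1 Notations

- $c$ and $C$ are positive absolute constants that may change between statements.
- $Q$ is the invertible matrix with $(Qx)_i=x_i-x_{i+1}$ for $i<d$ and $(Qx)_d=x_d$. We call $\|Qx\|_1$ the total variation norm. A *jump* of $x$ is a nonzero entry of $Qx$.
- $\|x\|_0$ is the number of nonzero entries of $x$.
- $\mathbb B$ is the Euclidean unit ball, and $H=[-d^{-1/2},d^{-1/2}]^d\subset\mathbb B$. The entrywise projection onto $H$ is $\operatorname{clip}$.
- For convex $h$ and $\mu>0$, the Moreau envelope is $h_\mu(x)=\min_y\{h(y)+\|x-y\|_2^2/(2\mu)\}$. We put $h_0=h$.

### 3.2 The model

A *method* draws a uniform seed $\omega\in\{0,1\}^r$, which contains all of its shared and private randomness. It then produces parameters $x_0=0,x_1,\dots,x_T$. Its output is one of them.

Once $x_t$ is fixed, an *exact oracle* reports $f(x_t)$ and a subgradient that depends only on the point $x_t$. The sender chooses the next update as an arbitrary function of $\omega$ and all reports so far. Updates are charged in one of two ways.

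- **Bit cost.** The sender transmits a word of a prefix-free code and pays its length. The code may depend on $\omega$ and the earlier words, and it may consist of the empty word alone. The parameter $x_t$ is an arbitrary function of $\omega$ and the first $t$ words.
- **Entry cost.** The method fixes an invertible matrix $M$. It sets $x_t=\alpha_tx_{t-1}+u_t$ for any $\alpha_t\in\mathbb R$ and $u_t\in\mathbb R^d$, and pays $\|Mu_t\|_0$. Real numbers are sent exactly. The choice $M=I$ counts coordinates, and $M=Q$ counts jumps.

A parameter is *reached within cost $B$* if the updates up to and including it cost at most $B$ in total.

The sender may be a worker that compresses its updates. It may also be a server that receives all gradients for free and pays only for its broadcasts.

### 3.3 The communication efficient regularizer as a special case

Substituting $u=Q^{-1}y$ in (2) shows that one minimizer is a multiple of $Q^{-1}e_i=e_1+\dots+e_i$, where $i$ maximizes $|g_1+\dots+g_i|$. So (2), applied at the shared parameter, is a deterministic method with one jump per update. Top-$k$ sparsification and deterministic $k$-means coding also fit the model, with or without error feedback.

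The linear coupling variant in [27] takes gradients at private points, and its analysis assumes $\ell_1$-smoothness. Our theorems make no claim about that variant.

## 4 A RANDOMIZED METHOD WITH ONE JUMP PER UPDATE

We describe the method in the variables $Qx$. The total variation ball then becomes the $\ell_1$ ball, and the one-jump vectors $\pm Q^{-1}e_i$ become the atoms $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$. For $w\in\mathbb Z^d$, define

$$\nu_w(a)=\frac{e^{-\lambda\langle w,a\rangle}}{\sum_{a'\in\mathcal A}e^{-\lambda\langle w,a'\rangle}},\qquad \bar a(w)=\sum_{a\in\mathcal A}\nu_w(a)\,a,\qquad \lambda=\sqrt{\frac{2\ln 2d}{T+1}}.$$

**Algorithm 1** (one jump per update). Start from $x_0=0$, $\tau_0=1$ and $w_0=0$. For $t=1,\dots,T$:

1. Obtain a stochastic subgradient in $[-1,1]^d$ at $x_{t-1}$. Round it without bias to $g_t\in\{\pm1\}^d$, and put $w_t=w_{t-1}+g_t$.
2. Draw $a$ and $a'$ independently from $\nu_{w_t}$. Put $a_t=a$ with probability $\frac12-\frac18\langle g_t,a-a'\rangle$, and $a_t=a'$ otherwise.
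3. Draw $J_t$ independently, with $\Pr(J_t=j)=\beta(1-\beta)^{j-1}$ for $j\ge1$, where $\beta=1/T$.
4. Transmit $(a_t,J_t)$. Put $\tau_t=\tau_{t-1}+J_t$ and $x_t=(\tau_{t-1}x_{t-1}+J_ta_t)/\tau_t$.

Return $x_T$.

The dense vector $w_t$ is never transmitted. Given $w_t$ and $g_t$, step 2 selects the atom $a$ with probability

$$\nu_{w_t}(a)\Big(1-\tfrac14\langle g_t,a-\bar a(w_t)\rangle\Big). \tag{3}$$

## 5 CONVERGENCE RATE

### 5.1 Assumptions

**Assumption 1.** The loss $f$ is convex and 1-Lipschitz in a norm $\|\cdot\|$, and it has a minimizer $x_*$ with $\|x_*\|\le1$.

**Assumption 2.** The loss $f$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(y)\|_2\le\|x-y\|_2^{\kappa}$ for all $x\ne y$, where $\kappa\in[0,1]$.

**Assumption 3.** The $t$-th oracle call, at a point $x$, returns $G(x,\xi_t)$, where the $\xi_t$ are independent and identically distributed. The dual norm of $G$ is at most 1, and $\gamma(x):=\mathbb E\,G(x,\xi_t)$ belongs to $\partial f(x)$.

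The lower bounds use exact oracles. Under Assumption 1, these are a special case of Assumption 3.

### 5.2 Useful lemmas

The first lemma is the only place where the form of the cost matters.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for $d\ge C$. Fix a seed and a run up to $x_{t_0}$. Let $X$ be the set of parameters $x_t$, $t\ge t_0$, that can be produced at further cost at most $c_0d$, whatever the oracle reports. Then each of $X$ and $\operatorname{clip}(X)$ lies in a union of at most $(T+1)e^{d/800}$ linear subspaces of dimension at most $d/800$.*

The second lemma builds a function that decreases along a fresh direction $-v$, but is nonnegative on any such set.

**Lemma 2.** *Let $d\ge C$, and let $D\subset\mathbb B$ be a symmetric convex body. Let $X$ lie in a union of at most $e^{d/400}$ linear subspaces of dimension at most $d/800$. Let $v$ be a random vector with $\|v\|_2^2\ge\frac12$, $\Pr(v\in D)\ge\frac34$, and*

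$$\Pr(\langle v,g\rangle<-s)\le e^{-ds^2/2}\qquad\text{for all } g\in\mathbb B,\ s>0. \tag{4}$$

*Then for some realization $v\in D$, the cap $S=\{g\in D:\langle g,v\rangle\ge\frac1{12}\}$ satisfies $\max_{g\in S}\langle g,x\rangle\ge0$ for every $x\in X$.*

The third lemma chains $m$ such functions.

**Lemma 3.** *Let $m\ge1$ be an integer, $\delta=1/(800m^{3/2})$, and $\mu\in\{0,\delta\}$. Let $\pi$ be the identity or $\operatorname{clip}$. Consider a method whose oracle is called at $\pi(x_t)$. Assume one of the following.*

- *(a) $U=H$, every $\pi(x_t)$ lies in $\mathbb B$, and $d\ge Cm^3(r+\ln 2T)$.*
- *(b) $U=\mathbb B$ and $d\ge C2^rT$.*

*Then there are a maximum $h$ of finitely many affine functions with slopes in $U$, an exact oracle for $h_\mu$, and a point $z\in U$ with the following property. For every seed, every parameter $x$ reached within cost $mc_0d$ satisfies*

$$h_\mu(\pi(x))-h_\mu(z)\ge\frac1{80\sqrt m}.$$

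The last lemma concerns Algorithm 1. Let $y_{t,l}=(\tau_{t-1}x_{t-1}+la_t)/(\tau_{t-1}+l)$, so that $y_{t,J_t}=x_t$. The subgradient at $y_{t,l}$ can react to the atom $a_t$. The lemma shows that the total effect of these reactions grows only logarithmically in $T$.

**Lemma 4.** *Under Assumption 3 for the $\ell_1$ norm, and for $T\ge2$,*

$$\beta\,\mathbb E\sum_{t=1}^T\sum_{l=1}^{J_t}\langle\gamma(y_{t,l}),a_t-\bar a(w_t)\rangle\le Cd\ln T.$$

### 5.3 The rate with few random bits

**Theorem 1.** *Let $\|x\|=\|Ax\|_p$, where $A$ is invertible and $1\le p\le\infty$. Consider a method with $T$ iterations and $r$ random bits, under either cost. Let $B\ge d$, and suppose that*

$$d\ge C\,(B/d)^3\,(r+\ln 2T). \tag{5}$$

*Then there are a loss satisfying Assumption 1 and an exact oracle such that, for every seed, every parameter $x$ reached within cost $B$ satisfies*

$$f(x)-f(x_*)\ge c\sqrt{d/B}.$$

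*In particular, if $\varepsilon\le c$ and $r+\ln 2T\le c\varepsilon^6d$, then accuracy $\varepsilon$ requires cost $\Omega(d/\varepsilon^2)$.*

**Theorem 2.** *Let $\kappa\in[0,1]$ and $B\ge d$. Consider a method with $T$ iterations and $r$ random bits, under either cost, whose parameters lie in $\mathbb B$. Suppose that (5) holds or that $d\ge C2^rT$. Then there is a loss satisfying Assumption 2 such that, for every seed, every parameter $x$ reached within cost $B$ satisfies*

$$f(x)-\min_{\mathbb B}f\ge c\,(d/B)^{(1+3\kappa)/2}.$$

**Remark 1.** Entry cost $B$ pays for $\lfloor B/d\rfloor$ dense updates. Mirror descent [19] therefore matches Theorem 1 up to a constant for $p=2$, and up to $O(\sqrt{\ln d})$ for $1\le p<2$. The optimal methods of [18] match Theorem 2 up to a constant. For the bit cost in Theorem 1, round each parameter to an $\varepsilon$-net of the unit ball. This takes $O(d\ln(1/\varepsilon))$ bits per iteration and adds $O(\varepsilon)$ to the error.

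### 5.4 The rate with many random bits

**Theorem 3.** *Let Assumptions 1 and 3 hold for the total variation norm, and let $T\ge2$. Then Algorithm 1 satisfies*

$$\mathbb Ef(x_T)-f(x_*)\le C\left(\sqrt{\frac{\ln 2d}{T}}+\frac{d\ln T}{T}\right). \tag{6}$$

## 6 CODING STRATEGY

To compare Theorems 1 and 3, we have to bound the code length and the seed length of Algorithm 1. The method has a small state, so a generator for space-bounded computation applies.

**Theorem 4.** *Under the assumptions of Theorem 3, let $T\ge\max\{d,2\}$. Then (6) is attained by a version of Algorithm 1 that transmits $O(\ln T)$ bits per update and uses $O(d\ln^2T)$ random bits in total, apart from those of the oracle. The receivers need no randomness.*

**Corollary 1.** *Let $\varepsilon\le c$ and $d\ge\varepsilon^{-7}$. Consider losses satisfying Assumption 1 for the total variation norm, exact oracles, and methods with entry cost at most one per update for $M=Q$.*

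1. *Every such method with at most $c\varepsilon^6d$ random bits needs $\Omega(d/\varepsilon^2)$ iterations to reach expected error $\varepsilon$ on all these losses.*
2. *Some such method with $O(d\ln^2d)$ random bits needs only $O(d\ln(d)/\varepsilon)$ iterations.*

**Remark 2.** Randomized compressors are often run from a short shared seed. Part 1 shows that this can cost a polynomial factor in the worst case. The hard loss depends on the method and is built from up to $2^r(T+1)$ affine pieces. We do not claim that it can be found efficiently.

## 7 CONCLUSION

Suppose that gradients are taken at the shared parameter and the dimension is large. Then no deterministic regularizer or coding strategy improves on dense updates in the worst case by more than logarithmic factors, for the classes in Remark 1. The same holds for methods with up to $c\varepsilon^6d$ random bits on Lipschitz losses. In the total variation norm, $O(d\ln^2d)$ random bits save a factor of nearly $1/\varepsilon$. We have not determined where the transition occurs between these two seed lengths, or whether the term $d\ln(T)/T$ in (6) is optimal.

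## APPENDIX

**Proof of Lemma 1.** Put $s=\lfloor c_0d\rfloor$.

Under the bit cost, the codes are prefix-free. Hence $x_t$ is determined by $t$ and the concatenation of the new words. So $X$ and $\operatorname{clip}(X)$ have at most $(T+1)2^{s+1}$ points, each lying on a line through the origin.

Under the entry cost, the new vectors $Mu_t$ are all supported on one set $I$ of $s$ coordinates. Thus $X$ lies in the union of the $\binom ds$ subspaces $\operatorname{span}(x_{t_0})+M^{-1}\mathbb R^I$. Each has dimension at most $s+1$. The $2d$ hyperplanes $x_i=\pm d^{-1/2}$ cut such a subspace into at most $(2ed/(s+1))^{s+1}$ closed cells. On each cell $\operatorname{clip}$ is affine, so the image of the cell lies in a linear subspace of dimension at most $s+2$.

In both cases the count is at most $(T+1)\exp(O(c_0\ln(1/c_0))\,d)$ for large $d$. It suffices to take $c_0$ small. □

**Proof of Lemma 2.** The function $N(x)=\max_{g\in D}\langle g,x\rangle$ is a norm. In each covering subspace, choose a $\frac12$-net of the unit sphere of $N$, with distances measured in $N$. It can be taken to have at most $5^{d/800}$ points. For each net point $x'$, choose $g\in D$ with $\langle g,x'\rangle=1$. Let $\Gamma$ consist of these vectors and 0.

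By homogeneity, every $x\in X$ has some $g\in\Gamma$ with $\langle g,x\rangle\ge N(x)/2$. The set $\Gamma$ does not depend on $v$, and $|\Gamma|\le1+e^{d/200}$.

By (4), the probability that $\langle v,g\rangle<-\frac18$ for some $g\in\Gamma$ is at most $|\Gamma|e^{-d/128}<\frac12$. Fix a realization $v\in D$ outside this event.

Given $x\in X$, take $g\in\Gamma$ as above and put $g'=(2g+v)/3\in D$. Since $-v\in D$, we have $\langle v,x\rangle\ge-N(x)$. Therefore

$$\langle g',x\rangle\ge\frac{N(x)-N(x)}3=0,\qquad \langle g',v\rangle\ge\frac13\Big(\frac12-\frac14\Big)=\frac1{12}.$$

So $g'\in S$, which proves the claim. □

**Proof of Lemma 3.** Put $\eta=1/(4\sqrt m)$, so that $\delta=\eta/(200m)$. We simulate all $2^r$ runs together in stages $j=1,\dots,m$. We maintain a list of *recorded* affine functions, initially empty, and points $z_j$, with $z_0=0$.

At the start of a stage, each unfinished run has a *pending* parameter, which has been produced but not answered. Initially it is $x_0$. During the stage we answer it, and we answer the following parameters as long as the cost spent after it is at most $c_0d$. The first parameter beyond this budget becomes pending. After $m$ stages, every parameter reached within cost $mc_0d$ has been answered.

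*Step 1: the cap of stage $j$.* Let $P_j$ consist of $z_{j-1}$, all points $\pi(x)$ answered in earlier stages, and all slopes recorded in earlier stages. At most one function will be recorded per answer, so $|P_j|\le2^{r+3}T$. Define

$$D_j=\{g\in U:\ |\langle g,p\rangle|\le\delta\ \text{ for all }p\in P_j\}.$$

Let $X_j$ be the union over all runs of the sets $\pi(X)$ from Lemma 1, started at the pending parameters. In both cases $2^r(T+1)\le e^{d/800}$. So $X_j$ satisfies the hypothesis of Lemma 2.

We maintain the invariant

$$z_j\in U,\qquad \|z_j\|_2^2\le2j\eta^2\le\tfrac18. \tag{7}$$

In case (a), let $I_j$ be the set of coordinates at which $z_{j-1}$ has absolute value at most $\frac12d^{-1/2}$. By (7), $|I_j|\ge d/2$. Let $v$ have independent uniform entries $\pm d^{-1/2}$ on $I_j$, and zeros elsewhere. Then $\|v\|_2^2\ge\frac12$, and Hoeffding's inequality gives (4). Since $P_j\subset\mathbb B$, the assumption on $d$ gives

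$$\Pr(v\notin D_j)\le2|P_j|e^{-d\delta^2/2}\le\tfrac14.$$

In case (b), the orthogonal complement of $P_j$ has dimension $n\ge d/2$. Let $v$ be uniform on its sphere of radius $1/\sqrt2$. Then $v\in D_j$ always. The spherical cap bound $\Pr(\langle v,g\rangle<-s)\le e^{-ns^2}$ gives (4).

In both cases, Lemma 2 yields $v_j\in D_j$ and a cap $S_j=\{g\in D_j:\langle g,v_j\rangle\ge\frac1{12}\}$ with

$$\max_{g\in S_j}\langle g,x\rangle\ge0\qquad\text{for all }x\in X_j. \tag{8}$$

Put $z_j=z_{j-1}-\eta v_j$. Since $z_{j-1}\in P_j$, the squared norm grows by at most $2\eta\delta+\eta^2\le2\eta^2$. In case (a), only coordinates in $I_j$ change, each by $\eta d^{-1/2}$, so $z_j\in H$. This preserves (7).

*Step 2: the answers of stage $j$.* Let $F_j$ be the maximum of the functions recorded before stage $j$ and of

$$y\mapsto\max_{g\in S_j}\langle g,y\rangle-3\delta j.$$

It is convex and 1-Lipschitz in the Euclidean norm.

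Consider an oracle call in stage $j$. It is made at some point $x\in X_j$. If $x$ has been answered before in any run, repeat that answer. Otherwise report the value of $(F_j)_\mu$ at $x$ and a subgradient $\zeta$ of it.

Put $y=x-\mu\zeta$. For $\mu>0$ this is the minimizer in the Moreau envelope. For both values of $\mu$ we have $\zeta\in\partial F_j(y)$, the reported value is $F_j(y)+\frac\mu2\|\zeta\|_2^2$, and $\|x-y\|_2\le\delta$. By (8),

$$F_j(y)\ge-3\delta j-\delta. \tag{9}$$

The vector $\zeta$ is a convex combination of slopes that attain the maximum $F_j(y)$. Those in $S_j$ form a convex set, so the combination needs at most one $g\in S_j$. If it uses one, record the function $\langle g,\cdot\rangle-3\delta j$.

After stage $m$, let $h$ be the maximum of all recorded functions. The list is nonempty, because the first answer records a function.

*Step 3: the answers are correct for $h_\mu$.* Let $x$ be first answered in stage $j$, with $\zeta$ and $y$ as above. Functions recorded in stages up to $j$ are at most $F_j$ everywhere. For a function recorded in a stage $i>j$, with slope $g$,

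$$\langle g,y\rangle-3\delta i\overset{①}{\le}2\delta-3\delta(j+1)\overset{②}{\le}F_j(y).$$

Here ① uses $g\in D_i$, $x\in P_i$ and $\|x-y\|_2\le\delta$, and ② is (9).

The functions in the convex combination for $\zeta$ are all recorded, and they equal $F_j(y)$ at $y$. Hence $h(y)=F_j(y)$ and $\zeta\in\partial h(y)$. Since $x=y+\mu\zeta$, the reported value equals $h_\mu(x)$, and $\zeta\in\partial h_\mu(x)$.

Choose arbitrary subgradients at all unanswered points. This defines an exact oracle for $h_\mu$, under which every run begins as simulated. By (9), every answered point has value at least $-4m\delta$.

*Step 4: a better point.* Put $z=z_m$. For a slope $g$ recorded in stage $j$,

$$\langle g,z\rangle=\langle g,z_{j-1}\rangle-\eta\langle g,v_j\rangle-\eta\sum_{i>j}\langle g,v_i\rangle\le\delta-\frac\eta{12}+\eta m\delta.$$

The first two terms are bounded using $g\in S_j$ and $z_{j-1}\in P_j$. The sum is bounded using $g\in P_i$ and $v_i\in D_i$. The offsets are negative, so $h_\mu(z)\le h(z)\le-\eta/12+2m\delta$. The gap to any answered point is at least

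$$\frac\eta{12}-6m\delta=\eta\Big(\frac1{12}-\frac3{100}\Big)\ge\frac1{80\sqrt m}.\qquad\square$$

**Proof of Theorem 1.** An invertible linear change of variables preserves the bit cost. It also preserves the entry cost, after a change of $M$. So we may assume $\|x\|=d^{1/2-1/p}\|x\|_p$. Then $H$ lies in the unit ball of this norm and in that of its dual.

For a maximum $h$ of affine functions with slopes in $H$, define

$$f(x)=\min_{y\in H}\big\{h(y)+d^{-1/2}\|x-y\|_1\big\}.$$

This function is convex, and its subgradients lie in $H$.

Write $\hat x=\operatorname{clip}(x)$. For $y\in H$ we have $\|x-y\|_1=\|x-\hat x\|_1+\|\hat x-y\|_1$. Since $h$ is $d^{-1/2}$-Lipschitz in $\ell_1$, the minimum is attained at $\hat x$:

$$f(x)=h(\hat x)+d^{-1/2}\|x-\hat x\|_1. \tag{10}$$

So $f$ has a minimizer in $H$, and Assumption 1 holds.

Given $\zeta\in\partial h(\hat x)$, put $g_i=\zeta_i$ if $x_i=\hat x_i$, and $g_i=d^{-1/2}\operatorname{sign}(x_i)$ otherwise. Then $g-\zeta$ lies in the normal cone of $H$ at $\hat x$. Also, $g$ is a subgradient of $d^{-1/2}\|\cdot\|_1$ at $x-\hat x$. Adding the two subgradient inequalities gives $g\in\partial f(x)$.

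Thus one oracle call for $h$ at $\operatorname{clip}(x)$ simulates an exact oracle call for $f$ at $x$. Apply Lemma 3(a) to the resulting method, with $\pi=\operatorname{clip}$, $\mu=0$ and $m=\lceil B/(c_0d)\rceil$. Its hypothesis follows from (5). By (10), every parameter reached within cost $B$ satisfies

$$f(x)-f(x_*)\ge h(\hat x)-h(z)\ge\frac1{80\sqrt m}\ge c\sqrt{d/B}.$$

The last claim follows by taking $B$ to be a small constant multiple of $d/\varepsilon^2$. □

**Proof of Theorem 2.** Put $m=\lceil B/(c_0d)\rceil$. Apply Lemma 3(a) or 3(b), with $\pi$ the identity and $\mu=\delta$, to the method run on $f=\frac12\delta^\kappa h_\delta$.

The gradient of $h_\delta$ has norm at most 1 and is $\delta^{-1}$-Lipschitz. Hence

$$\|\nabla h_\delta(x)-\nabla h_\delta(y)\|_2\le\min\{2,\ \|x-y\|_2/\delta\}\le2\delta^{-\kappa}\|x-y\|_2^\kappa,$$

and $f$ satisfies Assumption 2. Since $z\in\mathbb B$, the error is at least $\delta^\kappa/(160\sqrt m)\ge c\,m^{-(1+3\kappa)/2}$. Finally, $m\le 2B/(c_0d)$. □

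**Proof of Lemma 4.** Put $n_t=\tau_tx_t\in\mathbb Z^d$. The states $\sigma_t=(n_t,\tau_t,w_t)$ form a Markov chain on the integer triples $(n,\tau,w)$ with $\tau\ge1$ and $\|n\|_1\le\tau$. Define

$$q_{t,l}=\tfrac14\langle\gamma(y_{t,l}),a_t-\bar a(w_t)\rangle\in[-\tfrac12,\tfrac12],\qquad Z_t=\prod_{l=1}^{J_t-1}\frac{1-\beta(1-q_{t,l})}{1-\beta}.$$

Consider the weighted kernel $K(\sigma,\sigma')=\mathbb E[Z_t\mathbf 1\{\sigma_t=\sigma'\}\mid\sigma_{t-1}=\sigma]$. We claim that

$$\sum_\sigma K(\sigma,\sigma')\le1\qquad\text{for every }\sigma'=(n',\tau',w'). \tag{11}$$

A transition into $\sigma'$ is specified by an atom $a$, a length $J$ and a rounded gradient $g$. It starts from $(n'-Ja,\tau'-J,w'-g)$. For fixed $a$, the admissible lengths form an initial interval of the positive integers, by convexity of the $\ell_1$ ball. For admissible $i$, put

$$x^{(i)}=\frac{n'-ia}{\tau'-i},\qquad \rho_i=\beta\Big(1-\tfrac14\langle\gamma(x^{(i)}),a-\bar a(w')\rangle\Big)\in[0,1].$$

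The law of $g$ depends only on $x^{(J)}$, and its mean is $\gamma(x^{(J)})$. With $w'$ fixed, (3) is affine in $g$. So summing over $g$ shows that the pair $(a,J)$ contributes

$$\nu_{w'}(a)\,\frac{\rho_J}\beta\cdot\beta(1-\beta)^{J-1}\prod_{i=1}^{J-1}\frac{1-\rho_i}{1-\beta}=\nu_{w'}(a)\,\rho_J\prod_{i=1}^{J-1}(1-\rho_i).$$

The sum over $J$ telescopes to at most $\nu_{w'}(a)$. Summing over $a$ proves (11).

By (11) and induction, $\mathbb E[Z_1\cdots Z_t\mathbf 1\{\sigma_t=\sigma\}]\le1$ for all $t$ and $\sigma$. The function

$$\phi(n,\tau,w)=\frac1{\tau(\tau+1)(2\tau+1)^d(2T+1)^d}$$

sums to at most 1 over the possible values of $\sigma_T$. Hence $\mathbb E[Z_1\cdots Z_T\,\phi(\sigma_T)]\le1$. Jensen's inequality and $\mathbb E\tau_T=1+T^2$ give

$$\mathbb E\sum_{t=1}^T\ln Z_t\le\mathbb E\ln\frac1{\phi(\sigma_T)}\le(2d+2)\ln(2T^2+3). \tag{12}$$

Each factor of $Z_t$ is $1+u$, where $u=\beta q_{t,l}/(1-\beta)$ and $|u|\le\beta\le\frac12$. Since $\ln(1+u)\ge u-u^2$ in this range,

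$$\ln Z_t\ge\frac\beta{1-\beta}\sum_{l=1}^{J_t-1}q_{t,l}-\beta^2J_t.$$

We have $\mathbb E\sum_t\beta^2J_t=1$. The omitted terms satisfy $\beta\sum_tq_{t,J_t}\le\frac12$. Combining these facts with (12) proves the lemma. □

**Proof of Theorem 3.** Write $\Delta(x)=f(x)-f(x_*)$, which lies in $[0,2]$ on the unit ball. If $x'=(\tau x+a)/(\tau+1)$, then convexity gives

$$(\tau+1)\Delta(x')-\tau\Delta(x)\le\langle\gamma(x'),\tau(x'-x)+x'-x_*\rangle=\langle\gamma(x'),a-x_*\rangle.$$

Summing along the points $y_{t,l}$, and using $\Delta(0)\le1$, we obtain

$$\tau_T\Delta(x_T)\le1+\sum_{t=1}^T\sum_{l=1}^{J_t}\langle\gamma(y_{t,l}),a_t-\bar a(w_t)\rangle+\sum_{t=1}^T\sum_{l=1}^{J_t}\langle\gamma(y_{t,l}),\bar a(w_t)-x_*\rangle.$$

Lemma 4 bounds the first double sum. For the second, let $g_{T+1}$ be a further rounded gradient at $x_T$. Then

$$\beta\,\mathbb E\sum_{t=1}^T\sum_{l=1}^{J_t}\langle\gamma(y_{t,l}),\bar a(w_t)-x_*\rangle\overset{①}{=}\mathbb E\sum_{t=1}^T\langle g_{t+1},\bar a(w_t)-x_*\rangle\overset{②}{\le}1+\sqrt{2(T+1)\ln 2d}.$$

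Equality ① uses $\beta\Pr(J_t\ge l)=\Pr(J_t=l)$, the independence of $J_t$ from the earlier choices, and the unbiasedness of $g_{t+1}$.

Inequality ② is the regret bound for exponential weights [6, Theorem 2.2]. Over $T+1$ rounds, with $2d$ experts and arbitrary losses in $[-1,1]$, the regret is at most $\ln(2d)/\lambda+\lambda(T+1)/2$. Omitting the first round costs at most 1.

It follows that $\mathbb E[\beta\tau_T\Delta(x_T)]\le C(d\ln T+\sqrt{T\ln 2d})$. The variable $\beta\sum_tJ_t$ has mean $T$ and variance at most $T$. So $\Pr(\beta\tau_T<T/2)\le4/T$, and

$$\mathbb E\Delta(x_T)\le\frac2T\,\mathbb E[\beta\tau_T\Delta(x_T)]+\frac8T.$$

This gives (6). □

**Proof of Theorem 4.** Truncate each $J_t$ at $T^2$. This changes the run with probability at most $Te^{-T}$, and each message now has $O(\ln T)$ bits.

An iteration makes $d+4$ random choices, each with at most $2T^2$ outcomes. Sample each choice by inversion from $\lceil6\log_2T\rceil$ uniform bits. The total variation error over the run is $O(T^{-2})$. Since $0\le\Delta\le2$, the two changes add $O(1/T)$ to the expected error.

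Now fix $\xi_1,\dots,\xi_T$. The state $(t,n_t,\tau_t,w_t)$ has at most $L=O(d\ln T)$ bits. The next state is a fixed function of the current state and a fresh block of at most $L$ random bits.

We use Nisan's theorem [21]. For $T\le2^L$, there is a generator with seed length $O(L\ln T)$ that outputs $T$ blocks of $L$ bits. It changes the acceptance probability of every automaton with $2^L$ states, reading these blocks once and in order, by at most $2^{-L}$.

The generator depends on neither $f$ nor the $\xi_t$. Apply the theorem to the events $\{\Delta(x_T)>s\}$, integrate over $s\in[0,2]$, and average over the $\xi_t$. The expected error changes by at most $2^{1-L}=O(1/T)$. □

**Proof of Corollary 1.** For part 1, stop the method after $T=\lfloor c'd/\varepsilon^2\rfloor$ iterations, with $c'$ a small constant, and put $B=T$. For small $\varepsilon$ we have $B\ge d$. Moreover $\ln 2T=O(\ln d)$ and $\varepsilon^6d\ge d^{1/7}$, so (5) holds. Theorem 1 with $A=Q$ and $p=1$ gives error greater than $\varepsilon$ for every seed.

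For part 2, apply Theorem 4 with $T=\lceil Cd\ln(d)/\varepsilon\rceil$. Then $\ln T=O(\ln d)$. Since $d\ge1/\varepsilon$, the right side of (6) is at most $\varepsilon$ when this $C$ is large enough. □

## REFERENCES

[1] J. Acharya, C. Canonne, P. Mayekar, and H. Tyagi. 2021. Information-constrained optimization: can adaptive processing of gradients help? In *NeurIPS*.

[2] J. Acharya, C. De Sa, D. Foster, and K. Sridharan. 2019. Distributed learning with sublinear communication. In *ICML*. arXiv:1902.11259.

[3] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. 2017. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NIPS*.

[4] J. Bierkens, P. Fearnhead, and G. Roberts. 2019. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics* 47.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. 2019. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*.

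[6] N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

[7] A. Cutkosky. 2019. Anytime online-to-batch, optimism and acceleration. In *ICML*.

[8] R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, and A. Ramdas. 2019. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174.

[9] C. Guzmán and A. Nemirovski. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31.

[10] X. Huang, Y. Chen, W. Yin, and K. Yuan. 2022. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In *NeurIPS*.

[11] R. Islamov, Y. As, and I. Fatkhullin. 2025. Safe-EF: Error feedback for nonsmooth constrained optimization. In *ICML*.

[12] M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. 2023. Deterministic nonsmooth nonconvex optimization. In *COLT*.

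[13] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. 2019. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*.

[14] G. Lan, S. Lee, and Y. Zhou. 2020. Communication-efficient algorithms for decentralized and stochastic optimization. *Mathematical Programming* 180.

[15] C.-Y. Lin, V. Kostina, and B. Hassibi. 2022. Differentially quantized gradient methods. *IEEE Transactions on Information Theory* 68.

[16] P. Mayekar and H. Tyagi. 2020. RATQ: A universal fixed-length quantizer for stochastic optimization. In *AISTATS*.

[17] A. Nemirovski. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10.

[18] A. Nemirovskii and Yu. Nesterov. 1985. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics* 25.

[19] A. Nemirovsky and D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

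[20] Yu. Nesterov and V. Shikhman. 2015. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications* 165.

[21] N. Nisan. 1992. Pseudorandom generators for space-bounded computation. *Combinatorica* 12.

[22] I. Sokolov and P. Richtárik. 2024. MARINA-P: Superior performance in non-smooth federated optimization with adaptive stepsizes. arXiv:2412.17082.

[23] J. Tsitsiklis and Z.-Q. Luo. 1987. Communication complexity of convex optimization. *Journal of Complexity* 3.

[24] A. Tyurin. 2025. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[25] S. Yang, D.-Y. Li, and L. Zhang. 2026. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276.

[26] Q. Zhang and A. Cutkosky. 2024. Random scaling and momentum for non-smooth non-convex optimization. In *ICML*.

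[27] Y. Zhao, Q. Zhao, S. Wang, E. Zhu, X. Liu, L. Luo, and J. Yin. 2020. Distributed optimization with the communication efficient regularizer. Manuscript.
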